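\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}
\begin{titlepage}
\begin{flushright}
Claude. Autonomous unpublished manuscript
\end{flushright}
\vspace{0.8in}
\begin{center}
{\LARGE\bf Unrestricted Crew Scheduling Statistics\\[2mm]
from Random Arcs on a Circle}
\end{center}
\vspace{0.5in}

Abstract:

A short elementary proof is given of the main results of Lagerholm, Peterson
and S\"oderberg on pairing $N$ arrivals with $N$ departures, placed
independently and uniformly in the period at one airport. A uniformly random
pairing is viewed as $N$ independent arcs on a circle, and is optimal exactly
when they fail to cover it. Tossing a coin for each arc shows that this has
probability between $(2N-2)2^{-N}$ and $2N2^{-N}$, which proves a law
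originally inferred from a table. Rotation symmetry and pairwise independence
give the exact means and covariances of the energies, with a mean ground-state
energy of order $\sqrt N$ and a mean excitation of order $N$. Direct counting
gives the exact distributions of the excitation and of the number of groups
into which the airport splits. For large $N$, the splitting retains on average
half of the pairings.

\end{titlepage}

\section{Introduction}

In a periodic airline schedule, every crew that lands must be given a flight
to leave on, and the time spent waiting for it is a cost. When the rules on the
crews' complete tours are dropped, each airport can be treated by itself.
Lagerholm, Peterson and S\"oderberg used this local structure to reduce
scheduling problems in ref.~\cite{Potts}. In ref.~\cite{LPS} they analyzed it
for an airport with $N$ arrivals and $N$ departures at independent uniform
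times, paired uniformly at random. Their main result has four parts.
\begin{itemize}
\item The number of groups into which optimality splits the airport has an
explicit distribution, eq.~(\ref{P1}). For a large airport, the splitting
halves the state space on average, eq.~(\ref{half}).
\item The minimal waiting-time has a mean asymptotic to $\frac12\sqrt{\pi N}$,
and the excess over it a mean asymptotic to $N/2$. All first and second
moments have closed forms, eqs.~(\ref{momE}) and (\ref{momE0})--(\ref{momD}).
\item The probability that the pairing is optimal is asymptotic to $2N2^{-N}$;
see eq.~(\ref{gamma0}) for a sharper form.
\item The probability of each value of the excess is given by an explicit
generating function, eq.~(\ref{gamman}).
\end{itemize}

The derivation in ref.~\cite{LPS} sorts the waiting crews into levels and
counts the schedules with given level populations. Moments of these
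populations are found by nested summations and contour integrals, and the
generating function by solving a three-term recursion with oscillatory
integrals. The law $2N2^{-N}$ is read off from the values for $N\le14$. It can
be deduced from the generating function with Bender's theorem on rapidly
growing series \cite{Bender}, but that route needs the generating function
first.

In this paper we prove all four parts, with the exact formulas valid for every
$N\ge1$, and use none of these tools. The starting point is that the excess
waiting-time is the least number of crews on the ground. Three observations
then replace most of the calculation. Exchanging the two ends of a
waiting-period complements it, which gives the law $2N2^{-N}$ directly.
Rotation symmetry reduces the first two moments of the minimal waiting-time to
those of the minimum of a random walk. Finally, the $N^2$ possible
waiting-times are pairwise independent, which gives the one remaining
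covariance.

Several ingredients have earlier sources. The minimal waiting-time is the
variable studied by Tak\'acs \cite{Takacs} in a railway problem, and we claim
no novelty for the computation of its mean. Its Brownian limit, and Watson's
observation of the rotation symmetry, are reviewed in Section 3 of
ref.~\cite{Janson}. Writing a matching cost as the integral of a covering
number is standard; see ref.~\cite{LPS}, and ref.~\cite{CES} for the problem on
a line. The coin-tossing argument is adapted from Wendel \cite{Wendel}, whose
result gives exactly $2N2^{-N}$ for the probability that $N$ random semicircles
leave a gap. Covering by arcs of general random lengths is treated by Siegel
and Holst \cite{SH}. Reflecting a path and deleting its returning steps are
classical devices \cite{Feller}. Eq.~(\ref{rook}), also used in
ref.~\cite{LPS}, is a form of the factorization theorem of Goldman, Joichi and
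White \cite{GJW}, and our spare crews play the role of their added rows. The
encoding of matchings by weighted paths is that of ref.~\cite{Flajolet}.
Whatever we need from these sources is proved below.

Section 2 defines the model, and Section 3 derives three identities for a
fixed ordering of the flights. The four parts are proved in Section 4, in the
order listed. The law $2N2^{-N}$ needs only Sections 2, \ref{s:height} and
\ref{s:ground}. We conclude in Section 5.

\section{The Unrestricted Model}

\subsection{The Local Problem}

The period is a circle of length one, represented by $[0,1)$. On it lie $2N$
distinct {\em events}: arrivals at $t^a_1,\dots,t^a_N$ and departures at
$t^d_1,\dots,t^d_N$. They cut the circle into $2N$ {\em intervals}, and their
cyclic order is called the {\em topology}.

A {\em pairing} is a bijection from arrivals to departures. If arrival $i$ is
paired with departure $j$, the crew waits along the forward {\em arc} from
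$t^a_i$ to $t^d_j$, of length
\begin{equation}
 t_{ij}=(t^d_j-t^a_i)\bmod 1 .
\end{equation}
The {\em energy} $E$ is the total length of the $N$ arcs. Its minimum over the
$N!$ pairings is the {\em ground-state energy} $E_0$, and $D=E-E_0$ is the
{\em excitation}.

\subsection{The Random Ensemble}

Let the $2N$ times be independent and uniform, and let the pairing be uniform
and independent of them. We write $\av{X}$ for the full average,
$\av{XY}_c=\av{XY}-\av X\av Y$ for the covariance, and $\gamma_n=\Prob(D=n)$.
The mean number of pairings with excitation $n$ is thus $N!\,\gamma_n$.

The ordering of independent uniform points is uniformly distributed and
independent of their sorted values. Hence, for a given topology, every interval
has mean length $1/(2N)$.

Relabelling the departures according to the pairing does not change the
distribution of the times. The arcs are therefore {\em independent, with
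independent uniform endpoints}. In particular, $E$ is a sum of $N$ independent
uniform variables on $[0,1]$, and
\begin{equation}\label{momE}
 \av E=\frac N2,\qquad \av{E^2}_c=\frac N{12}.
\end{equation}

\section{Identities for Fixed Topology}

\subsection{The Height Function}\label{s:height}

Let $L(t)$ be the number of arcs covering a point $t$ that is not an event.
Whatever the pairing, $L$ takes a step up ($\up$) at each arrival and a step
down ($\dn$) at each departure. The {\em height} $H=L-\min L$ is therefore the
same for all pairings, and
\[
 E=\int_0^1L(t)\,dt=\int_0^1H(t)\,dt+\min L .
\]
Go once around the circle from a point where $H=0$. Since $H\ge0$, the
departures never outnumber the arrivals, so each departure can be paired with
an earlier unused arrival. Such a pairing leaves the starting point uncovered,
and has $\min L=0$. It follows that
\begin{equation}\label{basic}
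 E_0=\int_0^1H(t)\,dt,\qquad D=\min L .
\end{equation}
In particular, {\em a pairing is optimal exactly when its arcs fail to cover
the circle.}

\subsection{Degeneracies and Spare Crews}

Cut the circle at a point where $H=0$. In any pairing, $D$ arcs cross the cut;
call the other $N-D$ arcs {\em direct}. Place $n\ge0$ numbered spare crews at
the cut, and give each departure its own crew, either a spare one or one that
has arrived since the cut. Taking the departures in order, the number of such
assignments is
\begin{equation}\label{an}
 a_n=\prod_{j=1}^N(h_j+n),
\end{equation}
where $h_j$ is the height just before departure $j$.

An assignment that uses $k$ spare crews has $N-k$ direct arcs and leaves $k$
arrivals unused. Mark these spare crews and these arcs. Then substitute the
unused arrivals, in time order, for the marked spare crews, in numerical order.
The result is a pairing, with $N$ objects marked among its $N-D$ direct arcs
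and the $n$ spare crews. Every pairing so marked arises exactly once: to go
back, replace the arrivals of the unmarked arcs by the marked spare crews, in
order. Thus
\begin{equation}\label{rook}
 a_n=\sum_{\text{pairings}}\binom{N-D+n}{N}.
\end{equation}

\subsection{The Pairing-Averaged Energy}

A given arrival is paired with a given departure with probability $1/N$. The
average of $E$ over the pairings is therefore
\begin{equation}\label{F}
 F=\frac1N\sum_{i,j}t_{ij}.
\end{equation}
For a fixed topology, $F$ is linear in the lengths of the intervals, so its
mean is its value for equally spaced events. In that case the forward distances
from one arrival to all other events add up to $(2N-1)/2$. Sum this over the
arrivals, and remove the distances between arrivals, which contribute $1$ for
each pair. What remains is $N(2N-1)/2-\binom N2=N^2/2$, so
\begin{equation}\label{Ftop}
 \av{F\mid\text{topology}}=\frac N2 .
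\end{equation}

\section{Ensemble Statistics}

\subsection{Distribution of the Number of Groups}

Let $P_1$ be the number of intervals where $H=0$. These divide the events into
$P_1$ {\em groups}, each with as many arrivals as departures. An optimal
pairing has $L=H$, and so pairs events only within groups.

Read the other $2N-1$ events around the circle, starting from departure 1. This
gives a path from level $0$ to level $1$, uniform among $\binom{2N-1}N$
possibilities. Its $2N$ vertices are the intervals, so it visits its minimum
$m\le0$ exactly $P_1$ times. Let $1\le p\le N$. If $P_1\ge p$, cutting at the
last $p$ visits writes the path as
\[
 u\;(\up v_1\dn)\cdots(\up v_{p-1}\dn)\;\up v_p .
\]
Here $u$ ends at its own minimum, no $v_i$ goes below its starting level, and
$v_1,\dots,v_{p-1}$ end at their starting levels.

Delete the $p-1$ displayed down-steps. The new path has $N$ up-steps, ends at
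level $p$, and still has minimum $m$. The displayed up-steps are its last exits
from the levels $m,\dots,m+p-1$. Every path from $0$ to $p$ has such last exits,
since $m+p-1<p$, and they show where to put the down-steps back. The deletion
is thus a bijection onto all paths with $N$ up-steps and $N-p$ down-steps, and
$\Prob(P_1\ge p)=\binom{2N-p}N/\binom{2N-1}N$. Taking differences, we obtain
\begin{equation}\label{P1}
 \Prob(P_1=p)=\frac{\binom{2N-1-p}{N-1}}{\binom{2N-1}{N}}
 =\frac{N!\,(2N-1-p)!}{(2N-1)!\,(N-p)!},\qquad 1\le p\le N,
\end{equation}
which tends to $2^{-p}$ for fixed $p$ as $N\to\infty$.

If the groups contain $n_1,n_2,\dots$ arrivals, the fraction of pairings that
respect them is $f=n_1!\,n_2!\cdots/N!$. This equals $1$ if $P_1=1$, and
otherwise $f\le1/\binom N{n_1}\le1/N$. Since $\Prob(P_1=1)=N/(2N-1)$,
\begin{equation}\label{half}
 \av f=\frac12+O(1/N).
\end{equation}
For $N_a$ independent airports, each of size at least $N$, the mean fraction of
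the state space retained is then $2^{-N_a}(1+O(1/N))^{N_a}$. This is the sense
in which we understand the average reduction by $2^{N_a}$ stated in
ref.~\cite{LPS}.

\subsection{Energy Averages}

Let $M=H(0)$. Read from time $0$, the events form a uniformly random path with
$N$ steps up and $N$ down, starting at level $0$ and with minimum $-M$.
Reflection after the first visit to $-k$ matches the paths that reach $-k$ with
all paths of $2N$ steps ending at $-2k$. Hence
\[
 b_k\equiv\Prob(M\ge k)=\binom{2N}{N+k}\Big/\binom{2N}N .
\]
Sum over $k\ge1$, using the binomial theorem for $b_k$ and the telescoping
identity $2kb_k=(N+k)b_k-(N+k+1)b_{k+1}$ for $2kb_k$. This gives
\begin{equation}\label{M}
 \av M=\mu\equiv\frac12\left(4^N\Big/\binom{2N}N-1\right),
 \qquad \av{M(M+1)}=(N+1)b_1=N .
\end{equation}

Rotating the schedule changes neither its distribution nor $E_0$. So for every
$t$ we have $\av{H(t)}=\av M$ and $\av{H(t)E_0}=\av{ME_0}$. Integration over
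$t$ gives $\av{E_0}=\av M$ and $\av{E_0^2}=\av{ME_0}$, and the latter implies
\[
 \av{E_0^2}=\av{M^2}-\av{(E_0-M)^2}.
\]
But
\[
 E_0-M=\int_0^1\bigl(H(t)-H(0)\bigr)dt=\sum_jt^d_j-\sum_it^a_i
\]
has mean zero and variance $2N/12$. With eq.~(\ref{M}), we get
\begin{equation}\label{momE0}
 \av{E_0}=\mu,\qquad \av{E_0^2}=\frac{5N}6-\mu .
\end{equation}

For the covariance of $E_0$ and $E$, note that the $N^2$ variables $t_{ij}$ are
uniform and pairwise independent. Indeed, of any two, one contains a time
absent from the other, and is uniform when all other times are held fixed.
Eq.~(\ref{F}) then gives $\av{F^2}_c=1/12$. The difference $F-E_0$ is the
average of $\min L$ over the pairings, and depends on the topology alone. By
eq.~(\ref{Ftop}) it is uncorrelated with $F$. Since $E_0$ does not depend on
the pairing, we conclude that
\begin{equation}\label{cov}
 \av{E_0E}_c=\av{E_0F}_c=\av{F^2}_c=\frac1{12}.
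\end{equation}

The other moments follow from $D=E-E_0$. With
$v=\av{E_0^2}_c=5N/6-\mu(\mu+1)$, they are
\begin{equation}\label{momD}
\begin{aligned}
 \av D&=\frac N2-\mu, &\qquad \av{D^2}_c&=v+\frac{N-2}{12},\\
 \av{E_0D}_c&=\frac1{12}-v, &\qquad \av{DE}_c&=\frac{N-1}{12}.
\end{aligned}
\end{equation}
For large $N$, Stirling's formula gives
$\mu=\frac12\sqrt{\pi N}-\frac12+O(N^{-1/2})$, and so
\begin{equation}
 \av{E_0}\sim\frac{\sqrt{\pi N}}2,\quad \av D\sim\frac N2,\quad
 \av{E_0^2}_c\sim\frac{10-3\pi}{12}N,\quad
 \av{D^2}_c\sim\frac{11-3\pi}{12}N .
\end{equation}

\subsection{The Ground-State Fraction}\label{s:ground}

Generate the $N$ independent arcs in two stages. First choose the unordered
pairs of endpoints, drawn as {\em chords}. Then toss a fair coin for each chord
to select one of the two arcs that it bounds.

Given the chords, each of the $2N$ intervals is left uncovered by exactly one
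of the $2^N$ outcomes of the coins. By eq.~(\ref{basic}), these are precisely
the outcomes with $D=0$. Two intervals give the same outcome if and only if no
chord separates them. If there are $X$ such unordered pairs of intervals, the
number of distinct outcomes lies between $2N-X$ and $2N$. Therefore
\[
 2N-\av X\le 2^N\gamma_0\le 2N .
\]

Number the endpoints in order of time. The chords form one of the $(2N-1)!!$
perfect matchings of these numbers, all equally likely. Two intervals are
unseparated when the endpoints on each side are matched among themselves. For
each $k=1,\dots,N-1$ there are $2N$ ordered pairs of intervals with $2k$
endpoints on the way from the first to the second. Thus
\[
 \av X=N\sum_{k=1}^{N-1}r_k,\qquad
 r_k=r_{N-k}=\frac{(2k-1)!!\,(2N-2k-1)!!}{(2N-1)!!}.
\]
Since $r_{k+1}/r_k=(2k+1)/(2N-2k-1)$, the terms decrease towards the middle of
the sum. For $N\ge4$ this gives
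\[
 \av X\le N\bigl(2r_1+(N-3)r_2\bigr)
 =\frac N{2N-1}\left(2+\frac{3(N-3)}{2N-3}\right)\le\frac47\cdot\frac72=2,
\]
while $\av X=0,\frac23,\frac65$ for $N=1,2,3$. For all $N\ge1$ we therefore have
\begin{equation}\label{gamma0}
 (2N-2)\,2^{-N}\le\gamma_0\le2N\,2^{-N}.
\end{equation}
In particular $\gamma_0\sim2N2^{-N}$, and the mean number of optimal pairings is
asymptotic to $2N\,N!\,2^{-N}$.

\subsection{Statistics for All Excitations}

All series in this subsection are formal, and $[z^N]$ extracts a coefficient.
Multiplying eq.~(\ref{rook}) by $x^n$, summing over $n$ and averaging, we get
\begin{equation}\label{ag}
 \sum_{n\ge0}\av{a_n}x^n=\frac{N!}{(1-x)^{N+1}}\sum_{n\ge0}\gamma_nx^n ,
\end{equation}
so it suffices to find $\av{a_n}$.

Define the {\em weight} of a path on the non-negative integers as a product,
with a factor $hz$ for each down-step from level $h$. By eq.~(\ref{an}), the
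closed path $H+n$ has weight $a_nz^N$. An {\em arch} at level $n$ is a non-empty
path from $n$ to $n$ that stays strictly above $n$ in between. Let $\omega_n(z)$
be the total weight of these arches.

Read from time $0$, the events form one of $\binom{2N}N$ equally likely words in
$\up$ and $\dn$. Take a word with $P_1=p$, and select one of its $p$ intervals
of zero height. Reading $H+n$ from there gives a sequence of $p$ arches, with one
of its $2N$ steps selected as the start of the original word. This
correspondence is a bijection. The sum of $a_n$ over the words with $P_1=p$ is
thus $(2N/p)[z^N]\omega_n^p$, and summing over $p$ gives
\begin{equation}\label{cyc}
 \binom{2N}N\av{a_n}=2N\,[z^N]\log\frac1{1-\omega_n}.
\end{equation}

Next, let $q_n(z)$ be the total weight of the non-negative paths from $0$ to
$n$, and put $q_{-1}=1$. For $n\ge1$, cutting such a path at its last step from
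$n-1$ to $n$ leaves a path from $0$ to $n-1$ and a sequence of arches at level
$n$. For $n=0$ the whole path is a sequence of arches. In both cases,
\begin{equation}\label{ratio}
 q_n=\frac{q_{n-1}}{1-\omega_n}.
\end{equation}

To evaluate $q_n$, choose $m$ disjoint pairs from a row of $2m+n$ points. Read
the right end of each pair as $\dn$, and every other point as $\up$. This gives
a non-negative path from $0$ to $n$ with $m$ down-steps. Conversely, when such a
path is read from the left, a down-step from level $h$ has $h$ available
partners. The weights thus count the choices of pairs, and with $(-1)!!=1$,
\begin{equation}\label{q}
 q_n(z)=\sum_{m\ge0}\binom{2m+n}{2m}(2m-1)!!\,z^m,\qquad n\ge0 .
\end{equation}
Combining eqs.~(\ref{ag})--(\ref{ratio}), we arrive at the formula of
ref.~\cite{LPS} for all the average degeneracies:
\begin{equation}\label{gamman}
 \gamma_n=\frac{N!}{(2N-1)!}\sum_{m=0}^n(-1)^m\binom{N+1}m\,
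 [z^N]\log\frac{q_{n-m}(z)}{q_{n-m-1}(z)},\qquad N\ge1,\ n\ge0 .
\end{equation}
For example, $[z^2]\log q_0=5/2$ and $[z^2]\log(q_1/q_0)=8$. For $N=2$ this
gives $\gamma_0=5/6$ and $\gamma_1=1/6$, as tabulated there.

\section{Conclusions}

For independent uniform flight times and a uniformly random pairing, we have
derived the main results of ref.~\cite{LPS} from the description of the
excitation as the minimal covering number of $N$ independent arcs. The energy
moments, the distribution of the number of groups and the average degeneracies
are all obtained exactly. The moments of the level populations, and the second
moments at fixed topology, which were intermediate steps in ref.~\cite{LPS},
are never needed.

The proof also explains the probability $2N2^{-N}$ of finding an optimal
pairing by chance. There are $2N$ intervals in which the airport might be empty
of crews, and each is empty with probability $2^{-N}$. The overlaps between
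these events cost at most $2\cdot2^{-N}$.

\end{document}
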